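\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dp}{D_{\mathrm{pool}}}
\newcommand{\kmax}{k_{\max}}

\title{Multiple decoys tighten the bounds on the FDP\\ without costing discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the false discovery rate is controlled by competition with $d$ decoys, the known upper prediction bounds on the false discovery proportion suggest a trade-off. They shrink with $d$ for the max method, which tends to lose discoveries, but not for the more powerful mirror method. We show that the bounds can be tightened without changing the reported list. For ordinary target-decoy competition, the false target wins and the decoy wins pooled over $d$ decoys form exactly the negative binomial process of the max method, so the bands of that method apply. For the mirror method we construct finite-sample bands that give fractional weights to the losing ranks. If false nulls rarely rank in the lower half, even weights reduce the variance factor from $2$ to as little as $1+2/(d+1)$. More generally, we prove that weights obtained by water-filling are asymptotically optimal among all valid bounds, in the sense of the error exponent.
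\end{abstract}

\section{Introduction}

A multiple testing procedure examines $m$ null hypotheses and reports some of them as discoveries. The fraction of true nulls in the reported list is the false discovery proportion (FDP), and its expectation is the false discovery rate (FDR) \cite{BH}. Since a study produces only one list, it is useful to accompany FDR control with an upper prediction bound on the FDP of that list.

In target-decoy competition (TDC) \cite{EG} and in the knockoff filter \cite{BC}, each observed, or target, score competes against a decoy score. The target wins above a cutoff are reported, and the decoy wins above it are used to estimate how many of them are false. In this procedure and its generalizations \cite{LF}, the true nulls give independent target and decoy wins with known odds $B$. The number of false target wins before the $k$th true null decoy win is then negative binomial, with mean $Bk$ and variance $(1+B)Bk$. We call $1+B$ the \emph{variance factor}. For TDC it is $2$.

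This structure was used by Janson and Su to control the number of false discoveries \cite{JS}, and by Luo et al.\ to control the FDP \cite{Luo}. Katsevich and Ramdas obtained a band, that is, bounds that hold at all cutoffs simultaneously \cite{KR}. Ebadi et al.\ introduced the generally much tighter standardized band (SB) and uniform band (UB) \cite{Ebadi}. Other improvements are due to Li et al.\ \cite{LMG} and Meah et al.\ \cite{MBR}. Applied to the win labels of a competition, all of these inherit its odds $B$.

With $d$ decoys per hypothesis there are several ways to compete \cite{Emery}. The max method requires the target to beat every decoy, and has $B=1/d$. The mirror method only requires it to rank in the upper half, and has $B=1$. Ebadi et al.\ observed that the bounds for the mirror method are almost the same with 1, 3 or 7 decoys. The bounds for the max method do shrink with $d$, but it generally had the least power \cite[Section 5.6 and supplement]{Ebadi}. Must we give up discoveries for additional decoys to tighten the bound? If not, how tight can the bound on a given list be?

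We answer these questions by keeping the list, and hence its power and FDR control, and changing the way the decoys are counted. Theorem~\ref{thm:pool} shows that the bands of the max method hold for the list of single-decoy TDC, once we count the wins of all $d$ decoys. Theorem~\ref{thm:band} gives a family of finite-sample bands for the mirror list. Theorem~\ref{thm:opt} identifies a member of this family that is asymptotically optimal among all valid bounds, and Theorem~\ref{thm:compare} quantifies the gain over SB and UB.

The counts themselves have precedents. Keich et al.\ averaged decoy wins to reduce the variability of TDC \cite{KTN}. Our simplest weights amount to averaging over the random rank map of Emery et al.\ \cite{Emery}, in the spirit of Storey's estimator \cite{Storey}. Lee et al.\ weight the decoy wins when hypotheses have unequal numbers of decoys, with only the top score of each hypothesis competing \cite{LBSR}. To our knowledge, the exact law of the pooled count, the bands for weights that grow as the cutoff is lowered, and the optimality result are new.

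\section{Competition with multiple decoys}

Hypothesis $i$ has a target score $Z_i$ and decoy scores $\tilde Z_i^1,\dots,\tilde Z_i^d$. Let $n=d+1$, and break all ties at random. Sort the scores of hypothesis $i$ as $Y_{i1}>\dots>Y_{in}$, and let $r_i$ be the rank of the target, so that $Z_i=Y_{ir_i}$. Let $N$ be the set of true nulls, which may be random.

\begin{Assumption}\label{as}
Conditional on $Y=(Y_{ir})$, on $N$, and on the target and decoy scores of the false nulls, the permutations that take $(Y_{i1},\dots,Y_{in})$ to $(Z_i,\tilde Z_i^1,\dots,\tilde Z_i^d)$, $i\in N$, are independent and uniform.
\end{Assumption}

This holds for the iid decoys of \cite{Emery}, and it allows each hypothesis its own unknown null distribution. We condition on $Y$ throughout, so any function of $Y$ is treated as a constant.

Fix the number $h\le d$ of winning ranks. For a cutoff $t$ define
\[
j_i(t)=\#\{r\le h: Y_{ir}\ge t\},\qquad R(t)=\{i:r_i\le j_i(t)\},\qquad V(t)=|R(t)\cap N|.
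\]
Thus $R(t)$ consists of the targets that have a winning rank and score at least $t$. The max method ($h=1$) and the mirror method ($n=2h$) report $R(\tau)$ for a data-dependent cutoff $\tau$. The decoy count of the mirror method is
\[
D(t)=\#\{i:r_i>n-j_i(t)\}.
\]
We state our bounds for the number of false discoveries. Dividing by the size of the list gives bounds on the FDP.

Consider iid signs for which the odds of $+1$ against $-1$ are $B$, and let $U_k$ be the number of $+1$'s before the $k$th $-1$.

\begin{Definition}
A sequence $\xi_k\in[0,\infty]$, $k\ge1$, is a $1-\gamma$ band with odds $B$ if $P(\exists k:U_k>\xi_k)\le\gamma$.
\end{Definition}

For $k\le\kmax$, SB takes $\xi_k=Bk+z\sqrt{B(1+B)k}$, and UB takes $\xi_k$ to be the $1-u$ quantile of $U_k$. The constants $z$ and $u$ are calibrated to give the simultaneous coverage \cite{Ebadi}. We put $\xi_k=\infty$ for $k>\kmax$. The resulting bound for the mirror list is $\xi_{D(t)+1}$ with $B=1$.

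\section{A pooled band for TDC}

Suppose that TDC is run with the first decoy only. Its number of false discoveries at cutoff $t$ is
\[
V_1(t)=\#\{i\in N:Z_i\ge t,\ Z_i>\tilde Z_i^1\}.
\]
We compare it with the total number of decoy wins in $d$ separate runs of TDC,
\[
\Dp(t)=\sum_{a=1}^d\#\{i:\tilde Z_i^a\ge t,\ \tilde Z_i^a>Z_i\}.
\]
These runs share their targets, and one hypothesis can contribute as many as $d$ decoy wins. The next lemma will show that this dependence has no effect on the band.

\begin{Lemma}\label{lem:odds}
Let $(x_l)$ be a finite sequence with values in $\{-1,0,1\}$, adapted to a filtration $(\mathcal F_l)$, such that
\[
P(x_l=1\mid\mathcal F_{l-1})=B\,P(x_l=-1\mid\mathcal F_{l-1}).
\]
Extend it by infinitely many independent signs with odds $B$. Then the nonzero terms are iid signs with odds $B$.
\end{Lemma}
\begin{proof}
Fix a finite string of signs. Let $A_l\in\mathcal F_{l-1}$ be the event that the nonzero terms before position $l$ form exactly this string. The probability that the nonzero terms begin with the string followed by $\pm1$ is $\sum_lP(A_l,\,x_l=\pm1)$. The sum for $+1$ is $B$ times the sum for $-1$, whatever the string.
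\end{proof}

\begin{Theorem}\label{thm:pool}
Under Assumption~\ref{as}, if $(\xi_k)$ is a $1-\gamma$ band with odds $1/d$, then
\[
P\big(\exists t:V_1(t)>\xi_{\Dp(t)+1}\big)\le\gamma .
\]
\end{Theorem}
\begin{proof}
Condition as in Assumption~\ref{as}. Visit the pairs $(i,r)$ with $i\in N$ and $r\le n$ in decreasing order of $Y_{ir}$. Label a pair $-1$ if $r<r_i$, label it $+1$ if $r=r_i$ and $Z_i>\tilde Z_i^1$, and label it $0$ otherwise. Use the filtration generated by these labels.

When we reach $(i,r)$, the earlier labels of hypothesis $i$ are all $-1$ if and only if $r_i\ge r$. If $r_i<r$, the new label is $0$. If $r_i\ge r$, the past reveals nothing else about the $i$th permutation, so $r_i$ is uniform on $\{r,\dots,n\}$. Given $r_i=r$, the first decoy is equally likely to have any of the other $d$ ranks, and the target beats $n-r$ of them. Therefore the conditional probabilities of the labels $-1$ and $+1$ are
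\[
\frac{n-r}{n-r+1}\qquad\text{and}\qquad\frac1{n-r+1}\cdot\frac{n-r}{d}.
\]
For every $r$ the second is $1/d$ times the first. By Lemma~\ref{lem:odds}, the nonzero labels, suitably extended, define a copy of $(U_k)$ with odds $1/d$.

Among the pairs with $Y_{ir}\ge t$, exactly $V_1(t)$ have label $+1$ and at most $\Dp(t)$ have label $-1$. Since $U_k$ is nondecreasing, $V_1(t)\le U_{\Dp(t)+1}$ for all $t$.
\end{proof}

The theorem is sharp. If all the hypotheses are true nulls, then $V_1(t)=U_k$ and $\Dp(t)+1=k$ just before the $k$th decoy win. As $m\to\infty$ the failure probability therefore tends to $P(\exists k:U_k>\xi_k)$.

If the decoys are exchangeable among themselves, $\Dp(t)/d$ has the same mean as the single-decoy count, so pooling adds no bias. The variance factor drops from $2$ to $1+1/d$. For a given critical value $z$, the margin of SB is multiplied by $\sqrt{(1+1/d)/2}$, which is $0.82$, $0.76$ and $0.72$ for $d=3$, $7$ and $20$.

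\begin{Remark}\label{rem:thin}
The argument also gives an exact band for $R(t)$. Visit only the pairs with $r\le h$, and reveal at each whether $r_i=r$. Label the pair $+1$ if so. If $r_i>r$, label it $-1$ with probability $(n-h)/(n-r)$, using an independent coin. Given $r_i\ge r$, the two labels have probabilities $1/(n-r+1)$ and $(n-h)/(n-r+1)$. Hence bands with odds $1/(n-h)$ apply to the number of $-1$ labels, counted over all hypotheses. For the mirror list these odds are $2/(d+1)$.
\end{Remark}

\section{Weighted bands for the mirror method}

The count in Remark~\ref{rem:thin} is inflated by false nulls that finish just behind a high-scoring decoy, which the mirror method is designed to avoid. The count $D(t)$ goes to the other extreme: when $j_i(t)=1$, it ignores every losing rank but the last. We now allow the choices in between. Let $0<s<\bar s:=(n-h)/h$.

\begin{Definition}\label{def:scheme}
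A weighting scheme assigns to each $i$, each $j\in\{0,\dots,h\}$ and each $s$ positive numbers $e_i(r;j,s)$, $r=1,\dots,n$, that may depend on $Y$ and satisfy:
\begin{enumerate}
\item[(W1)] $e_i(r;j,s)=1+s$ for $r\le j$, $e_i(r;j,s)\le1$ for $r>j$, and $\sum_re_i(r;j,s)=n$;
\item[(W2)] $e_i(r;j,s)$ is nonincreasing in $r$;
\item[(W3)] $e_i(r;j+1,s)\le e_i(r;j,s)$ for $j<h$ and $r>j+1$.
\end{enumerate}
\end{Definition}

The weight of an unreported rank $r>j$ is $(1-e_i(r;j,s))/s$, and by (W1) these weights sum to $j$. The mirror count gives weight $1$ to each of the last $j$ ranks. The \emph{even scheme} gives weight $j/(n-h)$ to every rank $r>h$. Both satisfy Definition~\ref{def:scheme}.

Choose a set $S\subset(0,\bar s)$ of $K$ values, which may depend on $Y$. The \emph{weighted band} is
\begin{equation}\label{eq:band}
\bar V(t)=\max\Big\{v\in\{0,1,\dots\}:\ \frac1K\sum_{s\in S}(1+s)^v\prod_{i\notin R(t)}e_i(r_i;j_i(t),s)<\frac1\gamma\Big\}.
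\end{equation}
The sum is increasing and unbounded in $v$, and $v=0$ qualifies, so $\bar V(t)$ is well defined.

For the mirror weights, \eqref{eq:band} comes from exponential martingales like those of \cite{KR}, averaged over $s$ as in \cite{Robbins}. With fractional weights the martingale property fails. For example, in the even scheme with $n=4$ and $h=2$, observing $e_i(r_i;1,s)=1$ reveals that $r_i=2$, and then $e_i(r_i;2,s)=1+s$ with certainty.

We use stochastic ordering instead. A subset of $\{1,\dots,n\}^N$ is a \emph{lower set} if it is closed under decreasing a coordinate.

\begin{Lemma}\label{lem:chain}
Let $Q_1,\dots,Q_p$ be probability measures on $\{1,\dots,n\}^N$ whose densities $M_1,\dots,M_p$ with respect to $P$ are nonincreasing in each coordinate. Suppose that $Q_{l-1}(A)\le Q_l(A)$ for every lower set $A$ and every $l\ge2$. Then $P(\max_lM_l\ge1/\gamma)\le\gamma$.
\end{Lemma}
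\begin{proof}
The set $A_l=\{\max_{a\le l}M_a\ge1/\gamma\}$ is a lower set. We have $Q_1(A_1)\ge P(A_1)/\gamma$, and for $l\ge2$
\[
Q_l(A_l)=Q_l(A_{l-1})+Q_l(A_l\setminus A_{l-1})\ge Q_{l-1}(A_{l-1})+P(A_l\setminus A_{l-1})/\gamma .
\]
Summing gives $1\ge Q_p(A_p)\ge P(A_p)/\gamma$.
\end{proof}

The sequence $(M_l)$ is a demimartingale, so the lemma is an instance of the maximal inequality of Newman and Wright \cite{NW}. Ming et al.\ recently applied such inequalities to the combination of e-values \cite{Ming}.

\begin{Theorem}\label{thm:band}
Under Assumption~\ref{as}, for every weighting scheme and every $S$,
\[
P\big(\exists t:V(t)>\bar V(t)\big)\le\gamma .
\]
\end{Theorem}
\begin{proof}
Condition as in Assumption~\ref{as}, so that $(r_i)_{i\in N}$ is uniform, and let
\[
M(t)=\frac1K\sum_{s\in S}\prod_{i\in N}e_i(r_i;j_i(t),s).
\]
Each reported true null contributes a factor $1+s$, and each unreported hypothesis has a factor of at most $1$. Hence $M(t)$ is at least the average in \eqref{eq:band} at $v=V(t)$. Thus $V(t)>\bar V(t)$ implies $M(t)\ge1/\gamma$.

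As $t$ decreases, $M(t)$ runs through finitely many functions of the true null ranks. They are probability densities by (W1), and nonincreasing in each rank by (W2). When $j$ increases to $j+1$, the sum $\sum_{r\le a}e_i(r;j,s)$ is unchanged for $a\le j$. For $a\ge j+1$ it cannot decrease, because by (W3) the complementary sum cannot increase. So the distribution $e_i(\cdot\,;j,s)/n$ is stochastically decreasing in $j$. This ordering passes to products, by coupling each coordinate, and then to averages over $S$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

In particular, $\bar V(\tau)/(|R(\tau)|\vee1)$ is a $1-\gamma$ upper prediction bound on the FDP of the mirror list.

\section{Setting the weights}

In the asymptotic statements below $m\to\infty$, while $n$ and $h$ are fixed. We write
\[
L=\log(K/\gamma).
\]
For $m\ge16$ our \emph{default grid} is
\begin{equation}\label{eq:grid}
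S=\{\bar s(1+\epsilon)^{-a}:a=1,\dots,K\},\qquad\epsilon=\frac1{\log\log m},\qquad K=\Big\lceil\frac{\log m}{2\log(1+\epsilon)}\Big\rceil .
\end{equation}
Its smallest point is at most $\bar s/\sqrt m$, and $\log K\sim\log\log m$.

Spreading the weights over more ranks lowers the variance of the count, but exposes it to more false nulls. To balance the two, take a working model in which $r_i=r$ with probability $\varphi_{ir}$, where $\varphi_{i1}\ge\dots\ge\varphi_{in}>0$. These probabilities refer to true and false nulls together. They may be fitted to $Y$ in any way, and Theorem~\ref{thm:band} holds even if they are wrong.

The \emph{water-filling scheme} is defined, for $r>j\ge1$, by
\begin{equation}\label{eq:water}
e_i(r;j,s)=\min\{1,\varphi_{ir}/\kappa\},\qquad\text{where $\kappa=\kappa_i(j,s)$ solves}\quad\sum_{r>j}(1-\varphi_{ir}/\kappa)_+=js .
\end{equation}
For $\kappa\ge\varphi_{in}$ the sum increases continuously and strictly from $0$ towards $n-j>js$, so the solution exists and is unique. Put $\kappa_i(0,s)=\varphi_{in}$, which gives $e_i(r;0,s)=1$. The level $\kappa_i(j,s)$ is nondecreasing in $j$ and in $s$, and (W1)--(W3) follow.

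Fix a cutoff $t_0$ and abbreviate $j_i=j_i(t_0)$, $\kappa_i=\kappa_i(j_i,s)$ and $e_i(r)=e_i(r;j_i,s)$. Define
\[
\mu_\varphi(t)=\sum_ij_i(t)\varphi_{in},\qquad\mu=\mu_\varphi(t_0),\qquad I(s)=\sum_i\kappa_i\sum_re_i(r)\log e_i(r).
\]
Since true nulls fill all ranks equally, $\mu_\varphi(t)$ is the largest expected number of false discoveries that the working model allows.

\begin{Lemma}\label{lem:I}
As $s\to0$, uniformly in $Y$ and $\varphi$, we have $e_i(r;j,s)=1+O(s)$, $\kappa_i(j,s)=(1+O(s))\varphi_{in}$ and $I(s)\asymp\mu s^2$. Moreover, $I((1+\epsilon)s)=(1+O(s+\epsilon))I(s)$ for $0\le\epsilon\le1$.
\end{Lemma}
\begin{proof}
The numbers $1-e_i(r;j,s)$, $r>j$, are nonnegative and sum to $js$. This gives the first claim, and the second follows from $e_i(n;j,s)=\varphi_{in}/\kappa_i(j,s)$. Because $\sum_r(e_i(r)-1)=0$,
\[
\sum_re_i(r)\log e_i(r)=\frac{1+O(s)}2\sum_r(e_i(r)-1)^2,\qquad j_is^2\le\sum_r(e_i(r)-1)^2\le j_i(1+j_i)s^2 .
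\]
This gives the third claim. When $s$ grows to $(1+\epsilon)s$, no $|e_i(r)-1|$ decreases, so each grows by at most $j_i\epsilon s$. The sum of squares therefore changes by a factor $1+O(\epsilon)$.
\end{proof}

Let the cutoff $\tau$ be a function of $Y$ and the ranks. A \emph{valid bound of level $\gamma'$} is any function $V'$ of $Y$, the ranks and independent randomization such that $P(V(\tau)>V')\le\gamma'$ whenever Assumption~\ref{as} holds. It needs to cover only the one list $R(\tau)$, and it may be designed with knowledge of the true model.

\begin{Theorem}\label{thm:opt}
Fix $\eta>0$, and let $\gamma$ vary with $m$ if desired. Let $\bar V$ be the water-filling band, where $S$ is either the default grid or the single smallest solution of $I(s)=(1+\eta/2)\log(1/\gamma)$. Let $P$ be the law of the ranks, and $P_\varphi$ the law of independent ranks with probabilities $\varphi_{ir}$. Suppose that $L\to\infty$, $\mu/L\to\infty$, and:
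\begin{enumerate}
\item[(C1)] for some nonrandom $t_1\ge t_0$, $P(t_0\le\tau\le t_1)\to1$ and $\mu_\varphi(t_1)/\mu\to1$;
\item[(C2)] for each fixed $C$, the sum of $\varphi_{in}$ over the $i$ with $j_i\ge1$ and $\varphi_{ij_i}\le(1+C\sqrt{L/\mu})\varphi_{in}$ is $o(\mu)$;
\item[(C3)] the Kullback--Leibler divergence satisfies $\KL(P\|P_\varphi)=o(L)$.
\end{enumerate}
Then every valid bound $V'$ of level $(\gamma/K)^{1+\eta}$ satisfies
\[
P\big(\bar V(\tau)\le V'\big)\to1 .
\]
\end{Theorem}

The conditions say that the cutoff is stable, that the reported ranks are enriched relative to the last rank, and that the working model is accurate. The conclusion compares the two bounds on the same data. With $K=1$ and $\gamma\to0$, our bound of level $\gamma$ is at least as tight as every valid bound of level $\gamma^{1+\eta}$. The default grid needs no guess of $t_0$, and pays for this with $K=(\log m)^{1+o(1)}$. Theorem~\ref{thm:compare} will show that SB and UB pay a corresponding price.

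The proof constructs a model that looks like $P_\varphi$, but in which our bound is exceeded. A smaller bound is exceeded as well, and a change of measure shows that a valid bound can rarely afford this. Truncated likelihood ratios play a similar role in Huber's least favourable pairs \cite{Huber}.

\begin{proof}
Below, $c$ denotes positive constants that depend only on $n$ and $\eta$, and $m$ is large.

\emph{Step 1: the choice of $s$.} There is an $s\in S$ with
\begin{equation}\label{eq:s}
I(s)=(1+\eta/2+o(1))L,\qquad s\asymp\sqrt{L/\mu}\to0 .
\end{equation}
For $K=1$ this follows from Lemma~\ref{lem:I} and the continuity of $I$. At the smallest point of the default grid, $I(s)=O(\mu/m)=O(1)$. Move up the grid until $I(s)\ge(1+\eta/2)L$ for the first time. By Lemma~\ref{lem:I} this happens at $s\asymp\sqrt{L/\mu}$, and the last step multiplies $I$ by $1+o(1)$. We fix this $s$.

\emph{Step 2: two auxiliary models.} Put
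\[
\nu_{ir}=\kappa_ie_i(r),\qquad\psi_{ir}=\max\{\varphi_{ir},\nu_{ir}\},\qquad z_i=\sum_r\psi_{ir}.
\]
For $r>j_i$ we have $\nu_{ir}=\min\{\kappa_i,\varphi_{ir}\}$, so $\psi_{ir}=\varphi_{ir}$. For $r\le j_i$ we have $\nu_{ir}=(1+s)\kappa_i$. Consequently
\begin{equation}\label{eq:psi}
0\le\psi_{ir}-\varphi_{ir}=O(s\varphi_{in}),\qquad z_i=1+O(s\varphi_{in}).
\end{equation}
Moreover, $\psi_i=\varphi_i$ unless $i$ is one of the indices in (C2), for a suitable fixed $C$.

Define laws $P_0$ and $P_1$, under both of which the pairs $(1_{\{i\in N\}},r_i)$ are independent, by
\begin{gather*}
P_0(i\in N,\,r_i=r)=\kappa_i/z_i,\qquad P_1(i\in N,\,r_i=r)=\nu_{ir}/z_i,\\
P_0(i\notin N,\,r_i=r)=P_1(i\notin N,\,r_i=r)=(\psi_{ir}-\nu_{ir})/z_i .
\end{gather*}
Both are probability laws because $\sum_r\nu_{ir}=n\kappa_i$. If the decoys are assigned uniformly to the remaining ranks, $P_0$ satisfies Assumption~\ref{as}. With
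\[
\Lambda(t)=\sum_{i\in N}\log e_i(r_i;j_i(t),s),
\]
the likelihood ratio is $dP_1/dP_0=\exp\Lambda(t_0)$.

\emph{Step 3: concentration under $P_1$.} We use the maximal form of Bernstein's inequality \cite{Freedman}. For independent centred variables bounded in absolute value by $b$, with total variance at most $v$, it states that some partial sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

The mean of $\Lambda(t_0)$ is $(1+O(s))I(s)$. Its independent terms are $O(s)$, and they vanish when $j_i=0$. Since $P_1(i\in N)=O(\varphi_{in})$, their total variance is $O(s^2\mu)=O(L)$.

For $t\in[t_0,t_1]$,
\[
\Lambda(t_0)-\Lambda(t)=\sum_{j=1}^h\ \sum_{i:\,t_0\le Y_{ij}<t}\zeta_{ij},\qquad\zeta_{ij}=1_{\{i\in N\}}\log\frac{e_i(r_i;j,s)}{e_i(r_i;j-1,s)} .
\]
Here $\zeta_{ij}=O(s)$ and $E_1\zeta_{ij}^2=O(s^2\varphi_{in})$. By (W1),
\[
E_1\zeta_{ij}=\frac{\kappa_i}{z_i}\sum_r\big[e_i(r;j,s)-e_i(r;j-1,s)+O(s^2)\big]=O(s^2\varphi_{in}).
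\]
The sum of $\varphi_{in}$ over all the pairs $(i,j)$ involved is $\mu-\mu_\varphi(t_1)=o(\mu)$. So the absolute means and the variances of the $\zeta_{ij}$ each sum to $o(L)$. For fixed $j$, the inner sum runs through partial sums of independent variables as $t$ increases. Apply Bernstein's inequality to $\Lambda(t_0)$ and to these $h$ sums, with $x=\eta L/(8n)$. By \eqref{eq:s}, the event
\[
G=\{L\le\Lambda(t)\le(1+3\eta/4)L\ \text{ for all }t\in[t_0,t_1]\}
\]
satisfies $P_1(G^c)\le e^{-cL}$.

\emph{Step 4: comparing the bounds under $P_1$.} Suppose that $\tau\in[t_0,t_1]$. Consider an $i\notin R(\tau)$ with $e_i(r_i;j_i(\tau),s)<1$. Then $\varphi_{ir_i}<\kappa_i(j_i(\tau),s)\le\kappa_i$. Whether $r_i\le j_i$ or $r_i>j_i$, this implies $\psi_{ir_i}=\nu_{ir_i}$, so $i\in N$ almost surely. Therefore, on $G$,
\[
(1+s)^{V(\tau)}\prod_{i\notin R(\tau)}e_i(r_i;j_i(\tau),s)=\exp\Lambda(\tau)\ge K/\gamma ,
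\]
and \eqref{eq:band} gives $\bar V(\tau)<V(\tau)$.

Let $A=\{t_0\le\tau\le t_1,\ V'<\bar V(\tau)\}$. On $A\cap G$ we have $V'<V(\tau)$ almost surely. Since $V'$ is valid under $P_0$,
\[
P_1(A\cap G)\le e^{(1+3\eta/4)L}P_0\big(V'<V(\tau)\big)\le e^{-\eta L/4}.
\]
Together with Step 3, this gives $P_1(A)\le e^{-cL}$.

\emph{Step 5: returning to $P$.} The event $A$ does not involve $N$, and under $P_1$ the ranks are independent with probabilities $\psi_{ir}/z_i$. By the Cauchy--Schwarz inequality,
\[
P_\varphi(A)^2\le P_1(A)\prod_i(1+\chi_i),\qquad\chi_i=\sum_r\frac{(\varphi_{ir}-\psi_{ir}/z_i)^2}{\psi_{ir}/z_i}.
\]
By \eqref{eq:psi}, $\chi_i=O(s^2\varphi_{in})$, and $\chi_i=0$ outside the indices in (C2). Hence $\sum_i\chi_i=o(L)$ and $P_\varphi(A)\le e^{-cL}$. Finally, the data processing inequality gives $\KL(P\|P_\varphi)\ge cL\,P(A)-\log2$. So $P(A)\to0$ by (C3), and (C1) completes the proof.
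\end{proof}

\begin{Corollary}\label{cor:even}
Suppose that $\varphi_{ir}$ is constant over $r>h$, and that $\varphi_{ih}\ge(1+\delta)\varphi_{in}$ for all $i$ and a fixed $\delta>0$. Then Theorem~\ref{thm:opt} also holds for the even scheme, and (C2) is automatic.
\end{Corollary}
\begin{proof}
For small $s$, the solution of \eqref{eq:water} is $\kappa=\varphi_{in}/(1-sj/(n-h))\le\varphi_{ih}$, so the two schemes coincide. The proof above uses a single $s$, which tends to $0$. The sum in (C2) is eventually empty.
\end{proof}

Thus, when the false nulls populate the winning ranks and avoid the losing ones, the even scheme with the default grid is optimal in this sense, and no model needs to be fitted.

\section{Comparative analysis}

\subsection{A deterministic comparison}

Take the mirror list with $d=7$, and let $\gamma=0.05$ and $S=\{0.1,0.2,0.4,0.8\}$. Suppose that, among the hypotheses whose target is in the lower half, 400 have one score above the cutoff and the rest have none. Suppose also that these 400 targets are split equally among the four losing ranks, so that both counts estimate 100 false discoveries. The product in \eqref{eq:band} is $(1-s)^{100}$ for the mirror weights, which gives $\bar V=144$. For the even weights it is $(1-s/4)^{400}$, which gives $\bar V=133$. The margin over the estimate falls by a quarter.

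\subsection{Comparison with SB and UB}

Consider the mirror list, so $n=2h$, and condition on $N$ and on the ranks of the false nulls. Let
\[
\mu_N(t)=E\,V(t)=\frac1n\sum_{i\in N}j_i(t),\qquad\beta(t)=\frac{\sum_{i\in N}j_i(t)^2}{h\sum_{i\in N}j_i(t)}\in\Big[\frac2{d+1},\,1\Big].
\]
We compare the bands before interpolation \cite{GHS}, which can be applied to any of them. For SB and UB we use $\kmax=\lfloor\alpha(m+1)/(\alpha+1)\rfloor$, as in \cite{Ebadi}, where $\alpha$ is the FDR level.

\begin{Theorem}\label{thm:compare}
Fix $\alpha$ and $\gamma$, and let Assumption~\ref{as} hold. Suppose that $P(\mu_m\le\mu_N(\tau)\le C\mu_m)\to1$ for a constant $C$ and a sequence with $\mu_m/\log m\to\infty$. Suppose also that the number of false nulls with $r_i>h$ and $j_i(\tau)\ge1$ is $O_P(\sqrt{\mu_m})$. Then the even scheme with the default grid satisfies
\[
\bar V(\tau)-V(\tau)\le(1+o_P(1))\sqrt{2(1+\beta(\tau))\,\mu_N(\tau)\log\log m},
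\]
whereas both SB and UB satisfy
\[
\xi_{D(\tau)+1}-V(\tau)\ge(1-o_P(1))\sqrt{4\,\mu_N(\tau)\log\log m}.
\]
\end{Theorem}
\begin{proof}
Let $X(t)=\sum_{i:r_i>h}j_i(t)/h$ and $X_2(t)=\sum_{i:r_i>h}(j_i(t)/h)^2$. The true null parts of $V(t)$, $D(t)$ and $X(t)$ have mean $\mu_N(t)$, and that of $X_2(t)$ has mean $\beta(t)\mu_N(t)$. Each has the form $\sum_{j=1}^h\sum_{i\in N:Y_{ij}\ge t}g_j(r_i)$ with $0\le g_j\le1$. For fixed $j$ these are partial sums of independent variables, with at most $nC\mu_m$ terms as long as $\mu_N(t)\le C\mu_m$. Kolmogorov's inequality and the assumption on the false nulls give, at $t=\tau$,
\begin{equation}\label{eq:counts}
V,\ D,\ X=\mu_N+O_P(\sqrt{\mu_m}),\qquad X_2=\beta\mu_N+O_P(\sqrt{\mu_m}).
\end{equation}

Keeping one term in \eqref{eq:band} and expanding the logarithms shows that, for every small $s\in S$,
\[
\bar V\le\frac{L-\sum_{i:r_i>h}\log(1-sj_i(\tau)/h)}{\log(1+s)}=X+\frac Ls+\frac s2(X+X_2)+O(L+s^2X).
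\]
Here $L\sim\log\log m$, $X/L\to\infty$ in probability, and $X+X_2\le2m$. So, with probability tending to one, the grid contains a point $s=(1+o(1))\sqrt{2L/(X+X_2)}$. This point gives
\[
\bar V\le X+(1+o_P(1))\sqrt{2L(X+X_2)},
\]
and the first claim follows from \eqref{eq:counts}.

For the second claim, put $x=\sqrt{2\log\log m}$, $\hat U_k=(U_k-k)/\sqrt{2k}$ and $\hat\xi_k=(\xi_k-k)/\sqrt{2k}$. By \eqref{eq:counts} it suffices to show that $\hat\xi_k\ge(1-o(1))x$ uniformly over $J=\{k:\log m\le k\le\kmax\}$.

The increments of $U_k$ are iid geometric variables. The Darling--Erd\H os theorem \cite{DE} therefore implies that $\max_{k\le p}\hat U_k/\sqrt{2\log\log p}\to1$ in probability as $p\to\infty$. Taking $p=\kmax$ settles the case of SB. Taking also $p=\lfloor\log m\rfloor$ shows that
\begin{equation}\label{eq:DE}
\max_{k\in J}\hat U_k/x\to1\quad\text{in probability.}
\end{equation}
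Since $x=o((\log m)^{1/6})$, Cram\'er's theorem \cite[Chapter VIII]{Petrov} gives $P(\hat U_k>y)\sim1-\Phi(y)$ uniformly over $k\in J$ and $0\le y\le x$, where $\Phi$ is the standard normal distribution function.

Fix $\delta\in(0,1/2)$, and suppose that for infinitely many $m$ UB has $\hat\xi_{k_0}\le(1-2\delta)x$ at some $k_0\in J$. For such $m$, when large, its common tail level $u$ satisfies
\[
u\ge P\big(\hat U_{k_0}>(1-2\delta)x\big)\ge P\big(\hat U_k>(1-\delta)x\big)\qquad\text{for all }k\in J .
\]
Hence $\hat\xi_k\le(1-\delta)x$ throughout $J$. By \eqref{eq:DE} the band is then exceeded with probability tending to one, which contradicts its coverage.
\end{proof}

The variance factor of the mirror list is thus reduced from $2$ to $1+\beta$. If the true null scores are iid and exceed the cutoff with a small probability $q$, then $j_i$ is a binomial variable truncated at $h$, and $\beta\approx(1+dq)/h$. For $d=7$ and $q=0.01$, the ratio $\sqrt{(1+\beta)/2}$ of the two margins is about $0.80$. The variance factor of the max method corresponds to $0.76$.

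\subsection{Normal mixture model}

We next consider the calibrated normal mixture used in \cite{Ebadi}, in which false nulls occur at every rank. We take the hypotheses to be independent, each a false null with probability $\pi_1\in(0,1)$. False null targets are $N(\rho,1)$ with $\rho>0$, and all other scores are $N(0,1)$. Given $Y$, the ranks are independent with probabilities
\begin{equation}\label{eq:normal}
f_{ir}\propto1-\pi_1+\pi_1\exp(\rho Y_{ir}-\rho^2/2).
\end{equation}
The parameters can be estimated without knowing which scores are the targets. The averages $a_1=m^{-1}\sum_{i,r}Y_{ir}$ and $a_2=m^{-1}\sum_{i,r}(Y_{ir}^2-1)$ have means $\pi_1\rho$ and $\pi_1\rho^2$. Let $\varphi$ be \eqref{eq:normal} evaluated at $\hat\rho=a_2/a_1$ and $\hat\pi_1=a_1^2/a_2$, or uniform if these estimates are out of range.

\begin{Corollary}\label{cor:normal}
Fix $\gamma$ and $\eta>0$, and let $\bar V$ be the water-filling band with this $\varphi$ and the default grid. It is a valid $1-\gamma$ band under Assumption~\ref{as} alone. In the normal mixture model, if $\tau$ converges in probability to a finite constant, then $P(\bar V(\tau)\le V')\to1$ for every valid bound $V'$ of level $(\gamma/K)^{1+\eta}$.
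\end{Corollary}
\begin{proof}
Validity follows from Theorem~\ref{thm:band}, since $\varphi$ depends only on $Y$.

Both estimates have error $O_P(m^{-1/2})$. Near the true parameters, the logarithm of the right side of \eqref{eq:normal} has gradient $O(1+|Y_{ir}|)$. By Hoeffding's lemma, $\KL(f_i\|\varphi_i)$ is at most one eighth of the squared range of $\log(\varphi_{ir}/f_{ir})$ over $r$. Summing over $i$ gives a total divergence of $O_P(1)$, so (C3) holds.

Let $[t_0,t_1]$ shrink to the limit of $\tau$ slowly enough that it contains $\tau$ with probability tending to one. By the law of large numbers and the consistency of the estimates, $\mu/m$ has a positive limit. Only $o_P(m)$ scores fall in $[t_0,t_1]$, which gives (C1). For (C2), note that $\varphi_{ij_i}\ge\varphi_{ih}$ and that $f_{ih}/f_{in}>1$ almost surely. So the proportion of indices with $\varphi_{ih}/\varphi_{in}\le1+C\sqrt{L/\mu}$ tends to zero.

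The conditions of Theorem~\ref{thm:opt} therefore hold in probability with respect to $Y$. Every subsequence has a further subsequence along which they hold almost surely. Applying the theorem there and using bounded convergence gives the claim.
\end{proof}

\section{Discussion}

The decoy count that selects a list need not be the one that bounds its FDP. For a TDC list, the pooled count gives the variance factor of the max method with no added bias, and it requires only the existing SB or UB quantiles for $B=1/d$. For a mirror list, even weights recover most of that gain when true null scores rarely exceed the cutoff and false nulls rarely rank in the lower half.

When many false nulls do rank in the lower half, even weights can be worse than the mirror count. Water-filling then concentrates the weight on the last ranks, as it does in the normal mixture with fixed $\rho$ and large $m$. Theorem~\ref{thm:opt} shows that, under its conditions, no valid bound can avoid this balance between bias and variance.

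All our bands hold in finite samples and at all cutoffs, so they can also be used to control the FDP. We do not claim that the FDR is controlled if the new counts replace the usual ones in choosing the cutoff. The bands require all $d+1$ scores of a true null to be exchangeable, which separate runs of a knockoff construction need not provide.

Our general comparisons are asymptotic, and we have not evaluated the bands on simulated or real data. Theorem~\ref{thm:opt} determines the best bound up to a factor $1+o(1)$ in $\log(1/\gamma)$ as $\gamma\to0$. Finding the best bound at a fixed confidence level remains open.

\begin{thebibliography}{99}\small
\bibitem{BC} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 1995.
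\bibitem{DE} D.~A. Darling and P. Erd\H os. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 1956.
\bibitem{Ebadi} A. Ebadi, D. Luo, J. Freestone, W.~S. Noble and U. Keich. Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837, 2023.
\bibitem{EG} J.~E. Elias and S.~P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nat. Methods} 4, 2007.
\bibitem{Emery} K. Emery, S. Hasam, W.~S. Noble and U. Keich. Multiple competition-based FDR control for peptide detection. arXiv:1907.01458, 2019.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{GHS} J.~J. Goeman, J. Hemerik and A. Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49, 2021.
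\bibitem{Huber} P.~J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{JS} L. Janson and W. Su. Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{KR} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 2020.
\bibitem{KTN} U. Keich, K. Tamura and W.~S. Noble. Averaging strategy to reduce variability in target-decoy estimates of false discovery rate. \emph{J. Proteome Res.} 18, 2019.
\bibitem{LBSR} J. Lee, R.~F. Barber, R.~J. Samworth and Z. Ren. Compound p-values for competition-based testing. arXiv:2610.20411, 2026.
\bibitem{LF} L. Lei and W. Fithian. Power of ordered hypothesis testing. \emph{ICML}, 2016.
\bibitem{LMG} J. Li, M.~H. Maathuis and J.~J. Goeman. Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B} 86, 2024.
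\bibitem{Luo} D. Luo, A. Ebadi, K. Emery, Y. He, W.~S. Noble and U. Keich. Competition-based control of the false discovery proportion. arXiv:2011.11939, 2022.
\bibitem{MBR} I. Meah, G. Blanchard and E. Roquain. False discovery proportion envelopes with $m$-consistency. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem{NW} C.~M. Newman and A.~L. Wright. Associated random variables and martingale inequalities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 1982.
\bibitem{Petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{Storey} J.~D. Storey. A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64, 2002.
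\end{thebibliography}

\end{document}
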